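# How Much Does Adaptivity Matter for Batch Sampling in DP-SGD?

Claude

*Autonomous unpublished manuscript*

## Abstract

The privacy of DP-SGD is analyzed through the Adaptive Batch Linear Queries (ABLQ) mechanism. Yet the tight examples and lower bounds of Chua et al. (2024a) for this mechanism all repeat one fixed query. We show that adaptivity alone can remove all the privacy amplification of a batch sampler.

First, consider a loader that permutes the data with a short secret seed, stores it in blocks of $m$ records, and shuffles the blocks. With noise $\sigma$ and $T$ steps, amplification against non-adaptive queries ends sharply at $m=2\sigma^2\log T$. Against adaptive queries it ends sharply at $m=\sigma\sqrt{(\log T)/2}$.

Second, for every $2\le r\le T$ we give a single-epoch sampler that has nearly the best possible privacy curve against $r-1$ rounds of queries, and nearly the worst possible curve against $r$ rounds.

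## 1 Introduction

DP-SGD (Abadi et al., 2016) releases noisy sums of clipped gradients over batches of records. Much of its reported privacy comes from uncertainty about which batch contains a given record. Chua et al. (2024a) showed that shuffling provides far less of this amplification than Poisson subsampling. Under shuffling the positions of records are dependent, so the *non-differing* records can reveal the position of the differing one.

**Adaptive and non-adaptive queries.** A gradient depends on the current model, and hence on all earlier responses. The privacy curve of a sampler is therefore defined as a supremum over adaptive query methods. However, the three pairs of distributions that Chua et al. study all come from the constant query $\psi_t(x)=x$. This query is optimal for deterministic batches and for Poisson subsampling, and they conjecture that it is optimal for shuffling.

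One might hope that queries fixed in advance always come close to the worst case. They can have any dimension, so they can watch every record in a separate coordinate. If so, a new data loader could be audited by injecting fixed gradients. We therefore ask:

> *Can a batch sampler amplify privacy against every non-adaptive query method, and fail against an adaptive one?*

### 1.1 Our Contributions

Let $\delta^{(r)}_{\mathcal B}(\varepsilon)$ be the privacy curve of a sampler $\mathcal B$ against methods that choose their queries in $r$ rounds. Thus $\delta^{(1)}_{\mathcal B}$ is the non-adaptive curve and $\delta_{\mathcal B}=\delta^{(T)}_{\mathcal B}$ is the true one. Let $\delta_{\mathcal D}$ be the curve of deterministic batching, which has no amplification.

**One round vs two.** For the block loader described in the abstract, we find the critical block size against non-adaptive and against adaptive methods (Theorem 4.1):
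$$m_{\rm na}=2\sigma^2\log T,\qquad m_{\rm ad}=\sigma\sqrt{(\log T)/2}=\tfrac12\sqrt{m_{\rm na}}.$$
Between these sizes, every non-adaptive method satisfies $(0,T^{-\Omega(1)})$-DP, while a two-round method attains $\delta_{\mathcal D}-o(1)$. The theorem is asymptotic in $T$. For scale, the formulas give about $31$ and $2.8$ at $\sigma=1.3$ and $T=10^4$.

**$r-1$ rounds vs $r$.** For every $\sigma>0$ and $2\le r\le T$, we condition the shuffle on an event of probability about $1/T$ (Theorem 4.2). For large batches, no $(r-1)$-round method in any dimension can distinguish the result from a true shuffle. An $r$-round method in dimension three attains $\delta_{\mathcal D}-o(1)$. Starting from balls-and-bins sampling instead gives the largest gap possible in one epoch.

### 1.2 Technical Overview

**One round vs two.** The differing record travels with the other records of its block. A method that knows these companions can align their query vectors, producing a signal of size $2m-1$. An adaptive method learns the seed from the first $o(T)$ batches and then does this.

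A non-adaptive method can also learn the seed, but too late to align its queries. We show that a noisy sum of $m$ independent vectors from the unit ball reveals at most about $m/(2\sigma^2)$ nats, with an exponential tail, whatever their geometry. A counting argument shows that fewer than $\log T$ nats per block cannot locate a typical block, even by elimination.

**$r-1$ rounds vs $r$.** Each batch determines a key, and the key selects a linear function of the next batch. We condition on the sum of these functions encoding the position of one record. A method that always sees the key first can read this checksum. A method that must choose even one of these queries before seeing its key learns almost nothing about the checksum.

**Related work.** For Poisson subsampling (Zhu et al., 2022) and balls-and-bins sampling (Chua et al., 2025; Choquette-Choo et al., 2025; Feldman and Shenfeld, 2025), a non-adaptive pair is tightly dominating. Denisov et al. (2022) show that adaptivity costs nothing for Gaussian matrix mechanisms without sampling. The reductions for sampling use independence between records; van Dijk and Ertan (2026) explain why theirs does not cover fixed-size shuffling. Our results show that no such reduction, even an approximate one, holds for all samplers.

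Chua et al. (2024b) extend the fixed-query lower bound to several epochs. Annamalai et al. (2024) audit shuffling and weaker variants of it. Block-level shuffling is used for efficient storage access (Xu et al., 2022).

Several ideas in our proofs come from elsewhere. Lemma A.1 bounds the information radius of Sibson (1969). Lemma A.2 is related to converses for database alignment (Dai et al., 2019). The proof of Theorem 4.1(c) is a swapping argument in the spirit of Erlingsson et al. (2019).

The checksum sampler uses a key that arrives too late, as in the bounded-storage model (Maurer, 1992) and the masked parities of Kasiviswanathan et al. (2011). It plants a message by rejection sampling (Bellare et al., 2014), in a periodic function of a hidden direction (Bruna et al., 2021). Its analysis follows the collision argument of the leftover hash lemma (Impagliazzo et al., 1989).

## 2 Differential Privacy

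### 2.1 Adaptive Batch Linear Queries Mechanism

There are $n=bT$ records. A *single-epoch sampler* $\mathcal B$ draws a partition $(S_1,\dots,S_T)$ of $[n]$, independently of the data. At step $t$, a query method uses $g_1,\dots,g_{t-1}$ to choose a map $\psi_t$ from records to the unit ball of $\mathbb R^d$. The mechanism $\mathrm{ABLQ}_{\mathcal B}$ then releases
$$g_t=\sum_{j\in S_t}\psi_t(x_j)+\sigma Z_t,\qquad Z_t\sim\mathcal N(0,I_d).$$
We call $g=(g_1,\dots,g_T)$ the *transcript*.

The deterministic sampler $\mathcal D$ cuts a fixed order into batches of size $b$. The shuffle sampler $\mathcal S$ does the same with a uniformly random order. The balls-and-bins sampler $\mathcal U$ sends each record independently to a uniform batch.

**Definition 2.1.** A method *uses $r$ rounds* if $[T]$ splits into at most $r$ fixed intervals such that each query depends only on responses from earlier intervals.

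### 2.2 Adjacency and Hockey Stick Divergence

We use zero-out adjacency: one record, the *target*, is replaced by a symbol $\bot$ on which every query vanishes. We write $\tau$ for the index of the target's batch.

Let $D_{e^\varepsilon}(P\|Q)=\sup_E\{P(E)-e^\varepsilon Q(E)\}$. For $\varepsilon\ge0$, define $\delta^{(r)}_{\mathcal B}(\varepsilon)$ as the supremum of this divergence between transcripts, over ordered pairs of adjacent datasets, all dimensions, and all $r$-round methods. At $\varepsilon=0$ the divergence is total variation distance. It is jointly convex, so revealing some of the sampler's randomness can only increase it. Logarithms are natural.

We will use the following consequence of the Cauchy–Schwarz inequality. Suppose two laws of $(W,Y)$ have the same marginal on $W$. Suppose that, given $W$, the variable $Y$ is Gaussian with covariance $\sigma^2I$ under both, with means at squared distance at most $\rho$. Then every event $E$ satisfies
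$$\Pr[E]\le e^{\rho/(2\sigma^2)}\sqrt{\Pr{}'[E]}.\tag{1}$$

## 3 Batch Samplers and Their Privacy Curves

**The range of possible curves.** Chua et al. (2025) show that $\delta_{\mathcal U}(\varepsilon)$ is the larger of the two hockey stick divergences between $\frac1T\sum_t\mathcal N(e_t,\sigma^2I)$ and $\mathcal N(0,\sigma^2I)$.

**Proposition 3.1.** Every single-epoch sampler satisfies $\delta_{\mathcal U}\le\delta^{(1)}_{\mathcal B}\le\dots\le\delta^{(T)}_{\mathcal B}\le\delta_{\mathcal D}$.

*Proof.* Given the batches, the target enters a single Gaussian mechanism of sensitivity one. This gives the last inequality. For the first, use the query that is $1$ on the target and $0$ elsewhere. It produces the pair $\sum_t\Pr[\tau=t]\,\mathcal N(e_t,\sigma^2I)$ and $\mathcal N(0,\sigma^2I)$. Average over cyclic shifts of the coordinates and apply joint convexity. ∎

Our attacks all work by locating the target.

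**Proposition 3.2.** Suppose an $r$-round method reserves a coordinate on which every query is $1$ for the target and $0$ for all other records. Suppose its queries, and a guess $\hat\tau$, depend only on the other coordinates. If $\Pr[\hat\tau=\tau]\ge1-\eta$, then $\delta^{(r)}_{\mathcal B}(\varepsilon)\ge\delta_{\mathcal D}(\varepsilon)-\eta$ for all $\varepsilon\ge0$.

*Proof.* Read the reserved coordinate at step $\hat\tau$. Without the target, its law is $\mathcal N(0,\sigma^2)$. With the target, its law is within total variation $\eta$ of $\mathcal N(1,\sigma^2)$. The divergence between these two Gaussians is $\delta_{\mathcal D}(\varepsilon)$. ∎

**The block sampler.** We model a seeded generator by a public table of independent uniform permutations $\pi_1,\dots,\pi_M$ of $[n]$. The table is fixed once, and query methods may depend on it.

> **Algorithm 1: $\mathcal K$, the Block Sampler** (block size $m$ dividing $b$)
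> 1. Draw a secret uniform seed $s\in[M]$.
> 2. Cut the order $\pi_s$ into blocks of $m$ records. Call this partition $\Pi_s$.
> 3. Order the blocks uniformly at random, using fresh randomness.
> 4. Form each batch from $b/m$ consecutive blocks.

If $m=1$, or if the table listed all $n!$ permutations, this would be exactly $\mathcal S$.

**The checksum sampler.** Let record $n$ be the target. Call records $1,\dots,\lfloor n/2\rfloor$ *address* records, and the remaining non-target records *payload* records. Set
$$w=k=\lceil b^{1/8}\rceil,\qquad N=\lceil b^{1/4}\rceil,\qquad L=\lceil b^{1/128}\rceil,\qquad\Delta=LT.$$
Let $v_0,\dots,v_{N-1}$ be the $0/1$ vectors on the payload records given by Lemma B.1.

> **Algorithm 2: $\mathcal C_r$, the Checksum Sampler** (base sampler $\mathcal B_0\in\{\mathcal S,\mathcal U\}$)
> 1. Draw $(S_1,\dots,S_T)$ from $\mathcal B_0$.
> 2. Let $c_t$ count the address records in $S_t$, and set $\kappa_t=\lfloor c_t/w\rfloor\bmod N$.
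> 3. Compute $F=\sum_{t=2}^r\sum_{\text{payload }j\in S_t}v_{\kappa_{t-1}}(j)$.
> 4. If $\lfloor F/L\rfloor\equiv\tau\pmod T$, return the batches. Otherwise restart.

## 4 Privacy Loss Comparisons

### 4.1 One Round vs Two

**Theorem 4.1.** Fix $\sigma>0$ and $\gamma\in(0,1)$. Let $T\to\infty$, with $m\le\sqrt T$ and $n^6\le M\le e^b$. There is $c=c(\gamma)>0$ such that, with probability $1-o(1)$ over the table, the following hold uniformly in $\varepsilon\ge0$.

- (a) If $m\le(1-\gamma)m_{\rm na}$, then $\delta^{(1)}_{\mathcal K}(0)=O(T^{-c})$.
- (b) If $m\ge(1+\gamma)m_{\rm na}$, then $\delta^{(1)}_{\mathcal K}(\varepsilon)\ge\delta_{\mathcal D}(\varepsilon)-o(1)$.
- (c) If $m\le(1-\gamma)m_{\rm ad}$, then $\delta_{\mathcal K}(0)=O(T^{-c})$.
- (d) If $m\ge(1+\gamma)m_{\rm ad}$, then $\delta^{(2)}_{\mathcal K}(\varepsilon)\ge\delta_{\mathcal D}(\varepsilon)-o(1)$.

The proof is in Appendix A. The hypothesis on $M$ allows any seed length from $6\log n$ to $b$ nats, so batches of size $O(\log T)$ are enough. Parts (a) and (d) give the separation, and parts (b) and (c) show that both thresholds are sharp.

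### 4.2 $r-1$ Rounds vs $r$

**Theorem 4.2.** Fix $\sigma>0$, integers $2\le r\le T$, and $\mathcal B_0\in\{\mathcal S,\mathcal U\}$. For all large $b$, the following hold with $\beta=O_{\sigma,T}(b^{-1/128})$.

- (a) For every dataset and every $(r-1)$-round method in any dimension, the transcripts under $\mathcal C_r$ and $\mathcal B_0$ are within total variation $\beta$. Hence $\delta^{(r-1)}_{\mathcal C_r}(\varepsilon)\le\delta_{\mathcal B_0}(\varepsilon)+(1+e^\varepsilon)\beta$.
- (b) For all $\varepsilon\ge0$ we have $\delta^{(r)}_{\mathcal C_r}(\varepsilon)\ge\delta_{\mathcal D}(\varepsilon)-\beta$, using queries in $\mathbb R^3$.

The proof is in Appendix B. With $\mathcal B_0=\mathcal U$, one extra round moves the curve across the whole range in Proposition 3.1. With $r=T$, a method must adapt after every step to notice any departure from the base sampler.

## 5 Conclusion & Future Directions

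When the positions of records are dependent, privacy against non-adaptive queries implies no amplification against adaptive ones. This happens for a simple block loader over a quadratically wide range of block sizes. For general samplers, even $T-1$ rounds of adaptivity can miss the leak. An audit with fixed gradients can therefore substantially overstate the privacy of a data loader.

Our results have three limitations. Both theorems are asymptotic, and the checksum sampler needs very large batches. The attack on the block sampler enumerates seeds, so it is efficient only for polynomial $M$. Neither theorem gives a separation for the exact uniform shuffle.

It would be useful to have numerical bounds for block loaders at practical values of $T$. Another open problem is to find a checkable condition, weaker than independence between records, that bounds the gain from adaptivity.

## A Proof of Theorem 4.1 (One Round vs Two)

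We begin with three lemmas. Let $\varphi_\sigma$ denote the density of $\mathcal N(0,\sigma^2I)$.

**Lemma A.1 (Information in a noisy sum).** Let $\xi_1,\dots,\xi_m$ be independent, finitely supported random vectors of norm at most one. Put $X=\sum_j\xi_j$ and $Y=X+\sigma Z$, with $Z$ an independent standard Gaussian. For each $\alpha>1$ there is a density $R$ such that, for all $\lambda$,
$$\Pr[\varphi_\sigma(Y-X)>e^\lambda R(Y)]\le\exp\Big((\alpha-1)\Big(\frac{\alpha m}{2\sigma^2}-\lambda\Big)\Big).$$

*Proof.* Define
$$f_j(y)=\big(\mathbb E\,\varphi_\sigma(y-\xi_1-\dots-\xi_j)^\alpha\big)^{1/\alpha},\qquad J_j=\int f_j,$$
so that $J_0=1$. The function $\log f_j(y)+\|y\|^2/(2\sigma^2)$ is a positive multiple of a log-sum-exp of affine functions, so it is convex. Apply convexity to $y-\xi=\frac1\alpha(y-\alpha\xi)+(1-\frac1\alpha)y$, and use
$$\|y-\alpha\xi\|^2+(\alpha-1)\|y\|^2-\alpha\|y-\xi\|^2=\alpha(\alpha-1)\|\xi\|^2.$$
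For $\|\xi\|\le1$ this gives
$$f_j(y-\xi)^\alpha f_j(y)^{1-\alpha}\le e^{\alpha(\alpha-1)/(2\sigma^2)}f_j(y-\alpha\xi).$$
Average over $\xi=\xi_{j+1}$ and integrate, to obtain $\int f_{j+1}^\alpha f_j^{1-\alpha}\le e^{\alpha(\alpha-1)/(2\sigma^2)}J_j$. Hölder's inequality now yields
$$J_{j+1}\le\Big(\int f_{j+1}^\alpha f_j^{1-\alpha}\Big)^{1/\alpha}J_j^{1-1/\alpha}\le e^{(\alpha-1)/(2\sigma^2)}J_j.$$
Take $R=f_m/J_m$. Then
$$\mathbb E\big(\varphi_\sigma(Y-X)/R(Y)\big)^{\alpha-1}=J_m^\alpha\le e^{\alpha(\alpha-1)m/(2\sigma^2)},$$
and Markov's inequality completes the proof. ∎

**Lemma A.2 (Few blocks can be located).** Let $B_1,\dots,B_T$ be a uniform ordering of $T$ fixed distinct objects. Given the ordering, draw independent $Y_t$ with densities $f_{t,B_t}$. Fix densities $R_t$ and $\lambda\ge0$. Any rule that guesses each object's position from $Y$ is correct on an expected fraction of the objects that is at most
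$$5\sqrt{e^\lambda/T}+\frac1T\sum_t\Pr[f_{t,B_t}(Y_t)>e^\lambda R_t(Y_t)].$$

*Proof.* Call $t$ *good* if $B_t$ is located correctly and $f_{t,B_t}(Y_t)\le e^\lambda R_t(Y_t)$. It suffices to bound the expected number of good positions by $5\sqrt{Te^\lambda}$.

Fix a set $I$ of $h$ positions, and consider drawing $Y_t$ from $R_t$ instead for $t\in I$. In this experiment, given $Y$ and $(B_t)_{t\notin I}$, all $h!$ arrangements within $I$ are equally likely. At most one of them makes all $h$ guesses correct. Changing measure back, the probability that all of $I$ is good is at most $e^{\lambda h}/h!$. Hence
$$\Pr[\text{at least $h$ positions are good}]\le\binom Th\frac{e^{\lambda h}}{h!}\le\Big(\frac{e^2Te^\lambda}{h^2}\Big)^h.$$
This is at most $2^{-h}$ when $h\ge4\sqrt{Te^\lambda}$. Summing over $h$ gives the bound. ∎

**Lemma A.3 (Learning the seed).** Assume the hypotheses of Theorem 4.1 and $m\to\infty$. Take $x_j=j$, and use the query $\psi(j)=e_j\in\mathbb R^n$ for the first $\ell=\lceil T/\sqrt m\rceil$ steps. For a $1-o(1)$ fraction of tables, the seed can be recovered with probability $1-o(1)$ from the first $n-1$ coordinates of these responses.

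*Proof.* Write those coordinates as $y_t=u_t+\sigma Z_t$, where $u_t$ is the indicator vector of $S_t\setminus\{n\}$. For a seed $s'$, let $G_{s'}$ be the adjacency matrix on $[n-1]$ that joins distinct records in the same block of $\Pi_{s'}$. It has trace zero, $\|G_{s'}\|\le m$, and $\|G_{s'}\|_F^2\le nm$. Output the seed that maximizes the score
$$\sum_{t\le\ell}y_t^\top G_{s'}y_t=\sum_{t\le\ell}u_t^\top G_{s'}u_t+2\sigma\sum_{t\le\ell}u_t^\top G_{s'}Z_t+\sigma^2\sum_{t\le\ell}Z_t^\top G_{s'}Z_t.$$
We bound the error probability on average over the table. Markov's inequality then gives the lemma.

*The first term.* For the true seed it is at least $(\ell b-2)(m-1)\ge\frac34\ell bm$.

For $s'\ne s$, the permutation $\pi_{s'}$ is independent of the batches. Reveal the positions in $\pi_{s'}$ of the records of $S_1,\dots,S_\ell$, one at a time. Call a record a *repeat* if its block already contains a revealed record of its own batch. At least $n/2$ positions are always free, so each record is a repeat with conditional probability at most $2bm/n\le2/\sqrt T$.

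A block that meets a batch in $h\ge1$ records contributes $h(h-1)\le m(h-1)$ to the first term. That term is thus at most $m$ times the number of repeats. It exceeds $\frac14\ell bm$ with probability at most $2^{\ell b}(2/\sqrt T)^{\ell b/4}\le e^{-\ell b}$.

*The noise terms.* Given the table and the batches, the second term is a centered Gaussian of variance at most $4\sigma^2m^2\ell b$. For the third we use the Hanson–Wright inequality (Rudelson and Vershynin, 2013). It states that, for a symmetric $G$ of trace zero and a universal constant $c_0>0$,
$$\Pr[|Z^\top GZ|>a]\le2\exp\big(-c_0\min\{a^2/\|G\|_F^2,\ a/\|G\|\}\big).$$
Apply it to the block-diagonal matrix with $\ell$ copies of $G_{s'}$. Each noise term then exceeds $\ell bm/10$ in absolute value with probability at most
$$2\exp\big(-\Omega(\min\{\ell bm/T,\ \ell b\})\big)=e^{-\Omega(b\sqrt m)}.$$

Since $M\le e^b$ and $m\to\infty$, a union bound over the seeds applies. With probability $1-o(1)$, the true score is at least $0.55\,\ell bm$ and every other score is at most $0.45\,\ell bm$. ∎

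Each batch has $b/m$ slots for blocks. A *column* consists of the same slot in all $T$ batches. Given the partition into blocks and the contents of all other columns, a column is a uniform ordering of $T$ known blocks.

**Proof of Theorem 4.1(a).** A non-adaptive method and a dataset determine an array $a_{t,j}=\psi_t(x_j)$. For a partition $\Pi$ into blocks and a target $i$, let $V(\Pi,a,i)$ be the total variation distance between the transcripts with and without $i$, when the blocks of $\Pi$ are shuffled. By joint convexity,
$$\delta^{(1)}_{\mathcal K}(0)\le\sup_{a,i}\frac1M\sum_sV(\Pi_s,a,i).$$

*Step 1: replace the table by a uniform partition.* At each step the query vectors span at most $n$ dimensions, so we may assume $a_{t,j}\in\mathbb R^n$. Moving each vector by at most $n^{-2}$ moves the conditional mean of the transcript by at most $b\sqrt T/n^2\le1/n$. This changes $V$ by $O(1/n)$.

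A net of arrays at this resolution has at most $(3n^2)^{n^2T}$ elements. For each element and each $i$, Hoeffding's inequality shows that the table average exceeds its expectation by $1/n$ with probability at most $e^{-2M/n^2}\le e^{-2n^4}$. By a union bound, it suffices to prove that $\mathbb E\,V(\Pi,a,i)=O(T^{-c})$ for a uniform $\Pi$, uniformly in $a$ and $i$.

*Step 2: reduce to locating the target.* Put $\sigma_1^2=(1-\gamma/2)\sigma^2$ and $\sigma_2^2=\gamma\sigma^2/2$. Reveal $\Pi$, and release separately
$$Y_t=\sum_{j\in S_t\setminus\{i\}}a_{t,j}+\sigma_1Z_t$$
and the target's contribution at each step plus noise $\sigma_2Z'_t$. The sum of the two releases is the original response.

The law of $(\Pi,Y)$ does not depend on whether the target is present. Let $p$ be the posterior of $\tau$ given $(\Pi,Y)$. The conditional likelihood ratio of the second release is $\sum_tp_t\Lambda_t$. When the target is absent, the $\Lambda_t$ are independent, with mean one and variance at most $e^{1/\sigma_2^2}-1$. Therefore
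$$\mathbb E\,V=O(\mathbb E\|p\|_2)=O\big(\sqrt{\mathbb E\max\nolimits_tp_t}\big)=O(\sqrt{q_i}),$$
where $q_j$ denotes the optimal probability of guessing the batch of record $j$ from $(\Pi,Y)$. From now on set $a_{t,i}=0$.

*Step 3: compare with an average record.* Exchange the vectors of records $i$ and $j$ at every step. Since $\Pi$ is uniform, the optimal probability of locating $i$ under the new array is $q_j$. Given $\Pi$ and the batches, the exchange moves the mean of $Y$ by squared norm at most $2$. By (1), $q_i\le e^{1/\sigma_1^2}\sqrt{q_j}$ for every $j$. Hence $\mathbb E\,V=O(\bar q^{1/4})$, where $\bar q=\frac1n\sum_jq_j$.

*Step 4: bound the average.* The number $\bar q$ is the expected fraction of blocks located by the optimal rule. Let $\theta=(1-\gamma)/(1-\gamma/2)<1$, so that $m/(2\sigma_1^2)\le\theta\log T$. Set $\alpha=\theta^{-1/3}$ and $\lambda=\theta^{1/3}\log T$. Let $R_t$ be the density from Lemma A.1 for noise $\sigma_1$ and $m$ independent uniform draws from $a_{t,1},\dots,a_{t,n}$.

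For each column, condition on $\Pi$ and the other columns, subtract their contribution from $Y$, and apply Lemma A.2. After averaging over the conditioning, the block in any slot is a uniform $m$-subset of $[n]$. This is the law of $m$ independent uniform indices conditioned on being distinct. That event has probability at least $1/2$, because $m^2\le n$. Lemma A.1 therefore gives
$$\bar q\le5\,T^{-(1-\theta^{1/3})/2}+2\,T^{-(\alpha-1)(\theta^{1/3}-\theta^{2/3})}.$$
Both terms decay polynomially, with exponents depending only on $\gamma$. ∎

**Proof of Theorem 4.1(b).** Take $x_j=j$ and target $n$, and use $\psi_t(j)=e_j$ at every step. Recover the seed by Lemma A.3. This identifies the set $C$ of the target's $m-1$ companions. For the true $C$, the statistics
$$(m-1)^{-1/2}\sum_{j\in C}g_{t,j},\qquad t\in[T],$$
are independent Gaussians of variance $\sigma^2$, given the seed and the batches. Their mean is $\sqrt{m-1}$ at $t=\tau$ and $0$ elsewhere.

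The maximum of $T$ such centered Gaussians is at most $\sigma\sqrt{2\log T}$ with probability $1-o(1)$. By hypothesis, $\sqrt{m-1}-\sigma\sqrt{2\log T}\to\infty$. So the largest statistic identifies $\tau$ with probability $1-o(1)$, and Proposition 3.2 applies. ∎

**Proof of Theorem 4.1(c).** Fix any adaptive method. Condition on the seed, the target's column, and the contents of the other columns. Let $B$ and $B'$ be the two versions of the target's block, and let $P$ and $P'$ be the corresponding laws of the transcript.

Define a third law $H$ as follows. Discard a uniformly chosen one of the other $T-1$ blocks of the column, and shuffle the rest together with both $B$ and $B'$. This definition is symmetric in $B$ and $B'$, so it suffices to bound the distance between $H$ and $P$.

We can generate $H$ by drawing the order for $P$ and overwriting a uniform position $t\ne\tau$ with $B'$. Given the order, the likelihood ratio of $H$ to $P$ is $\bar\Lambda=\frac1{T-1}\sum_{t\ne\tau}\Lambda_t$. Here $\Lambda_t$ is the Gaussian likelihood ratio for a shift of $g_t$ that is determined by the earlier responses and has norm at most $2m$.

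Let $\theta=(1-\gamma)^2$, so that $2m^2/\sigma^2\le\theta\log T$, and let $\alpha=\theta^{-1/3}$. Under $P$, conditionally on the earlier responses,
$$\mathbb E\Lambda_t=1,\qquad\mathbb E\Lambda_t^\alpha\le T^{\alpha(\alpha-1)\theta}.$$
Split $\Lambda_t$ according to whether it exceeds $h=T^{\theta^{1/3}}$. The conditionally centered lower parts are martingale differences of variance at most $h$. The upper parts have mean at most $h^{1-\alpha}\mathbb E\Lambda_t^\alpha$. Thus
$$\mathbb E|\bar\Lambda-1|\le\sqrt{h/(T-1)}+2\,T^{-(\alpha-1)(\theta^{1/3}-\theta^{2/3})}=O(T^{-c}).\qquad∎$$

**Proof of Theorem 4.1(d).** In the first round, run Lemma A.3 for $\ell$ steps, and let $C$ be the resulting estimate of the companions of target $n$. In the second round, use the query that sends $n$ to $e_n$, the records of $C$ to $e_1$, and all other records to $-e_1$.

With probability $1-o(1)$, the set $C$ is correct and $\tau>\ell$. In that case the first coordinate of $g_t$, for $t>\ell$, has mean $-b+(2m-1)\mathbf 1[t=\tau]$ and fresh noise. By hypothesis, $2m-1-\sigma\sqrt{2\log T}\to\infty$. So the largest of these coordinates identifies $\tau$ with probability $1-o(1)$, and Proposition 3.2 applies. ∎

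## B Proof of Theorem 4.2 ($r-1$ Rounds vs $r$)

In this appendix $b$ is large, and implicit constants depend only on $\sigma$ and $T$. Probabilities refer to the base sampler unless stated otherwise. Let $\Omega_\Delta=\{2\pi q/\Delta:1\le q<\Delta\}$.

**Lemma B.1 (Choice of the vectors).** There are $0/1$ vectors $v_0,\dots,v_{N-1}$ with the following property. For all $\omega\in\Omega_\Delta$ and all $\{-1,0,1\}$-valued vectors $u$ with $\|u\|_1\le2k$,
$$\Big|\frac1N\sum_\kappa e^{\mathrm i\omega\langle v_\kappa,u\rangle}\Big|\le e^{-\|u\|_1/\Delta^2}+b^{-1/32}.$$

*Proof.* Choose the vectors independently and uniformly. The expectation of the average has modulus $|\cos(\omega/2)|^{\|u\|_1}\le e^{-\|u\|_1/\Delta^2}$. By Hoeffding's inequality for the real and imaginary parts, a deviation of $b^{-1/32}$ has probability at most $4\exp(-b^{3/16}/8)$. There are at most $\Delta(2n+1)^{2k}=\exp(O(b^{1/8}\log b))$ pairs $(\omega,u)$, so a union bound applies. ∎

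**Lemma B.2 (Keys are unpredictable).** For $t\le T-1$, the law of $(S_1,\dots,S_{t-1},\,c_t\bmod wN)$ is within total variation $O(b^{-1/8})$ of the law in which the last entry is uniform and independent of the others.

*Proof.* With probability $1-e^{-\Omega(b)}$, the first $t-1$ batches leave at least $b/2$ address records and $b/2$ other records unused. Given such batches, $c_t$ is binomial or hypergeometric with variance $\Theta(b)$. It is unimodal, and its largest probability is $O(b^{-1/2})$. Shifting it by one therefore changes its law by $O(b^{-1/2})$.

Adding an independent uniform element of $\{0,\dots,wN-1\}$ thus changes its law by $O(wNb^{-1/2})=O(b^{-1/8})$. After this addition, its residue modulo $wN$ is exactly uniform. ∎

**Lemma B.3 (Many bits stay uncertain).** Let $z$ be uniform on $\{\pm1\}^k$, and let $y=\sum_lz_la_l+\sigma Z$ for fixed vectors with $\|a_l\|^2\le2$. Let $z'\in\{\pm1\}^k$ be computed from $y$ and independent randomness. Then the Hamming distance satisfies $\Pr[d(z,z')\le\sqrt k]=O(k^{-1/4})$.

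*Proof.* Draw $l\in[k]$ uniformly and independently. The event that $z_l\ne z'_l$ and $d(z,z')\le\sqrt k+1$ has probability at most $(\sqrt k+1)/k$.

Let $\tilde z$ be $z$ with coordinate $l$ flipped. The same event for $\tilde z$ has probability at least $(1-k^{-1/2})\Pr[d(z,z')\le\sqrt k]$.

The laws of $(\tilde z,l,y)$ and $(z,l,y)$ differ only by a conditional shift of $y$ of squared norm at most $8$. Applying (1) proves the lemma. ∎

**Lemma B.4 (The checksum is hidden).** For every dataset and every $(r-1)$-round method, the law of $(g,\tau,F\bmod\Delta)$ is within total variation $O(b^{-1/128})$ of the law in which the last entry is uniform and independent of $(g,\tau)$.

*Proof.* Some $t\in\{2,\dots,r\}$ lies in the same round as $t-1$. The history
$$\mathcal H=(S_1,\dots,S_{t-2},g_1,\dots,g_{t-2})$$
then determines both $\psi_{t-1}$ and $\psi_t$.

*Isolating $k$ random swaps.* Except with probability $e^{-\Omega(b)}$, both $S_{t-1}$ and $S_t$ contain at least $k$ payload records. We condition on this event and absorb the error. Choose a uniform ordered list of $k$ payload records from each of the two batches, and pair the lists in order. Define:

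- $\mathcal J$, the resulting list of $k$ unordered pairs;
- $z\in\{\pm1\}^k$, which records for each pair whether its smaller index is in $S_t$;
- $\mathcal R$, the batch assignment of all records outside the pairs.

Note that $\mathcal R$ determines $\tau$ and all the keys.

Both base samplers are invariant under relabeling records. Exchanging the members of a pair shows that $z$ is uniform given $(\mathcal H,\mathcal J,\mathcal R)$. Permuting the payload records not used in $\mathcal H$ shows that $\mathcal J$ is independent of $c_{t-1}$ given $\mathcal H$. By Lemma B.2, up to total variation $O(b^{-1/8})$, the key $\kappa_{t-1}$ is therefore uniform and independent of $(\mathcal H,\mathcal J)$.

*The posterior of the swaps.* Condition on $(\mathcal H,\mathcal J,\mathcal R)$. After subtracting a known vector, $(g_{t-1},g_t)$ becomes $y=\sum_lz_la_l+\sigma Z$. For the $l$th pair $\{j,j'\}$, up to sign,
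$$a_l=\tfrac12\big(\psi_{t-1}(x_{j'})-\psi_{t-1}(x_j),\ \psi_t(x_j)-\psi_t(x_{j'})\big).$$
These vectors satisfy $\|a_l\|^2\le2$ and depend only on $(\mathcal H,\mathcal J)$. Later responses give no further information about $z$, because $\mathcal R$ determines the later batches. Let $\nu_y$ be the posterior of $z$ given $y$.

*The Fourier coefficients.* Let $u(z)$ be the indicator vector of the paired records that lie in $S_t$. We can write
$$F=F_0+F_1(z)+\langle v_{\kappa_{t-1}},u(z)\rangle.$$
Here $F_0$ is determined by $\mathcal R$. The term $F_1(z)$ is the contribution of the paired records in $S_{t-1}$, and is zero if $t=2$. The function $F_1$ depends only on $(\mathcal H,\mathcal J)$, since $\mathcal H$ determines $\kappa_{t-2}$.

Fix $\omega\in\Omega_\Delta$ and define
$$\Phi(\mathcal H,\mathcal J,\kappa)=\mathbb E_y\Big|\mathbb E_{z\sim\nu_y}e^{\mathrm i\omega(F_1(z)+\langle v_\kappa,u(z)\rangle)}\Big|^2\in[0,1].$$
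Expand the square using two independent samples $z,z'$ from $\nu_y$. The factors involving $F_1$ have modulus one and do not depend on $\kappa$. Also $\|u(z)-u(z')\|_1=2d(z,z')$. Lemmas B.1 and B.3 give
$$\frac1N\sum_\kappa\Phi(\mathcal H,\mathcal J,\kappa)\le\mathbb E\,e^{-2d(z,z')/\Delta^2}+b^{-1/32}\le O(k^{-1/4})+e^{-2\sqrt k/\Delta^2}+b^{-1/32}=O(b^{-1/32}).$$
Since $\kappa_{t-1}$ is nearly uniform and independent of $(\mathcal H,\mathcal J)$, we get $\mathbb E\,\Phi(\mathcal H,\mathcal J,\kappa_{t-1})=O(b^{-1/32})$. Jensen's inequality then gives
$$\mathbb E\,\big|\mathbb E[e^{\mathrm i\omega F}\mid g,\tau]\big|=O(b^{-1/64}).$$

The $\ell_1$ distance between a law on $\mathbb Z/\Delta\mathbb Z$ and the uniform law is at most the sum of the moduli of its nontrivial Fourier coefficients. Summing over $\omega$ gives $O(\Delta b^{-1/64})=O(b^{-1/128})$. ∎

**Proof of Theorem 4.2(a).** The sampler $\mathcal C_r$ is $\mathcal B_0$ conditioned on the event $\lfloor F/L\rfloor\equiv\tau\pmod T$. This event depends only on $(\tau,F\bmod\Delta)$. If $F\bmod\Delta$ were uniform and independent of $(g,\tau)$, the event would have probability $1/T$ and be independent of $g$.

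By Lemma B.4, it therefore has probability $1/T\pm O(b^{-1/128})$, and conditioning on it changes the law of $g$ by $O(b^{-1/128})$. Applying this to both adjacent datasets gives the bound on the curve. ∎

**Proof of Theorem 4.2(b).** Take $x_j=j$. At every step, send the address records to $e_1$ and the target to $e_3$. At steps $2\le t\le r$, send each payload record $j$ to $v_{\hat\kappa_{t-1}}(j)\,e_2$, where
$$\hat\kappa_{t-1}=\lfloor g_{t-1,1}/w\rfloor\bmod N.$$
At all other steps, send the payload records to $0$. This method uses the $r$ rounds $\{1\},\dots,\{r-1\},\{r,\dots,T\}$. Its guess is
$$\hat\tau\equiv\Big\lfloor\frac1L\sum_{t=2}^rg_{t,2}\Big\rfloor\pmod T.$$

Suppose an integer $X$ is uniform modulo $h$, and $\zeta$ is independent of $X$. Then $\lfloor(X+\zeta)/h\rfloor\ne\lfloor X/h\rfloor$ with probability at most $(\mathbb E|\zeta|+1)/h$. By Lemma B.2, each $c_t$ with $t<r$ is nearly uniform modulo $w$. By Lemma B.4, applied to the zero query, $F$ is nearly uniform modulo $L$. So under $\mathcal B_0$, except with probability $O(b^{-1/128})$,
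$$\Big\lfloor\frac{c_t+\sigma Z_{t,1}}w\Big\rfloor=\Big\lfloor\frac{c_t}w\Big\rfloor\ \text{ for all }t<r,\qquad\Big\lfloor\frac{F+\sigma\sum_{t=2}^rZ_{t,2}}L\Big\rfloor=\Big\lfloor\frac FL\Big\rfloor.$$
Passing to $\mathcal C_r$ conditions on an event of probability at least $1/(2T)$, so the exceptional probability remains $O(b^{-1/128})$.

When these equalities hold, every key is read correctly and $\hat\tau\equiv\lfloor F/L\rfloor\equiv\tau\pmod T$. Proposition 3.2 completes the proof. ∎
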